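# Sharp Rates for Decentralized Social Optima of Fully Coupled Linear Forward-Backward Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear quadratic (LQ) mean field social optimization problem with forward-backward dynamics is studied. The model is that of Wang, Wang and Xiong with one more term: the average of the backward states enters the forward drift. We assume that the limiting system is uniquely solvable and that a controllability condition holds. We then determine, up to constant factors and an error $O(1/N)$, the least loss per agent of strategies adapted to each agent's own initial state and noise. This loss is governed by the conjugate times of a deterministic boundary value problem. Without such times it is $O(1/N)$. For continuous coefficients, uncontrolled noise, deterministic terminal data and simple conjugate times, it is $(\kappa+o(1))/\sqrt N$ with an explicit $\kappa$. For identical agents with constant coefficients, an $n$-dimensional forward state and a scalar backward state, it is $O(N^{-1/(2n)})$, and this order is attained for every $n$. With two types and smooth time-dependent coefficients, it can tend to zero arbitrarily slowly or not at all, even though the limit and all large finite systems are uniquely solvable for every control.

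**Key words:** forward-backward stochastic differential equation, social optima, decentralized strategy, conjugate time, lower bound.

**AMS subject classification:** 49N10, 49N80, 60H10, 93E20

## 1 Introduction

This section fixes the notation, explains the question through a scalar example, and states the problem and the results.

### 1.1 Notation

Fix $T>0$. Let $W_1,\dots,W_N$ be real Brownian motions and $\xi_1,\dots,\xi_N$ be $\mathbb R^n$-valued random variables, all independent. The augmented filtration of $(\xi_i,W_i)$ is $\mathbb F^i=(\mathcal F^i_t)$, and that of all these pairs is $\mathbb F=(\mathcal F_t)$. The space of square integrable $\mathbb F$-progressive processes is $L^2_{\mathbb F}$.

We write $|x|_Q^2=\langle Qx,x\rangle$ and $x^{(N)}=\frac1N\sum_ix_i$. The map $\iota_k$ puts a vector in the $k$th of $K$ blocks and fills the other blocks with zeros. The positive constants $c,C$ do not depend on $N$, and $N$ is always taken large enough. We write $a_N\asymp b_N$ if $cb_N\le a_N\le Cb_N$, and $a_N\sim b_N$ if $a_N/b_N\to1$.

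### 1.2 Motivation

Wang, Wang and Xiong [13] consider $N$ cooperating agents, each with a forward state and a backward state such as a recursive utility. They bound the loss per agent of a decentralized strategy by $O(N^{-1/2}+\epsilon_N)$, where $\epsilon_N$ is the error in the proportions of the types. The order $N^{-1/2}$ goes back to Huang, Caines and Malhamé [4]. For forward dynamics it was improved to $1/N$ by Arabneydi and Mahajan [1] and Huang and Yang [5] in LQ models, and by Jackson and Lacker [7] for smooth convex costs.

One might therefore expect the order $1/N$ in every convex LQ team. We show that this is right when, as in [13], the backward states do not act on the forward states. It can be wrong as soon as their average does. Consider
$$dX_i=(u_i+Y^{(N)})dt+dW_i,\qquad X_i(0)=0,\qquad Y_i(t)=\mathbb E[X_i(2)\mid\mathcal F_t],\tag{1.1}$$
with individual cost $\frac12\mathbb E\int_0^2(X_i^2+u_i^2)dt$. Here the average forecast drives the quantity being forecast.

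If nobody reacts, a unit shock to one agent at time $s$ moves $Y^{(N)}$ by $1/(N(s-1))$. The mean field limit has no aggregate shocks and does not see the singularity at $s=1$. A central planner removes it cheaply by sharing a correction among all agents. In a decentralized team only the agent who was hit can react, at a cost of order one when $|s-1|\lesssim N^{-1/2}$. Theorem 5.1 confirms this picture: the least loss per agent in (1.1) is asymptotic to
$$\frac{\pi}{\sinh 2}\sqrt{\frac{\tanh 1}{3N}}.$$

The determinant behind this singularity is classical. Its nonvanishing on the whole interval is the solvability condition of Yong [14] for linear forward-backward equations; see also [8, Chapter 2]. Huang and Zhou [6] showed, for LQ mean field games, that the limiting boundary value problem can be solvable although the associated Riccati equation blows up. These two works are the closest to our mechanism. They concern solvability, while we quantify the loss of a team beyond the blow-up time.

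For backward LQ teams see [10], for fully coupled mean field control under smallness conditions see [11], and for sharp propagation of chaos for backward equations see [3]. Rates depending on the dimension are known for the convergence of values in mean field control with nonsmooth costs [2, 9]. They come from approximating a law by an empirical measure, which plays no role here. We know of no earlier example of such rates for the decentralization loss of a convex LQ team with independent noises.

### 1.3 Problem formulation

Agent $\mathcal A_i$ has a type $\theta_i\in\{1,\dots,K\}$, a control $u_i\in\mathbb R^d$, and states $X_i\in\mathbb R^n$, $Y_i\in\mathbb R^m$ satisfying
$$\left\{\begin{aligned}
dX_i&=\big[A_{\theta_i}X_i+Bu_i+FX^{(N)}+GY^{(N)}\big]dt+\big[Du_i+\sigma_{\theta_i}\big]dW_i,\\
dY_i&=-\big[H_{\theta_i}Y_i+\widehat Bu_i+LX_i+MX^{(N)}\big]dt+\textstyle\sum_jZ_{ij}dW_j,\\
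X_i(0)&=\xi_i,\qquad Y_i(T)=\Phi X_i(T)+\eta_i .
\end{aligned}\right.\tag{1.2}$$
The social cost is
$$\mathcal J=\frac12\sum_{i=1}^N\mathbb E\Big\{\int_0^T\Big(|X_i-SX^{(N)}|_Q^2+|u_i|_{R_{\theta_i}}^2\Big)dt+|Y_i(0)|_\Gamma^2\Big\}.$$
The dynamics of [13] correspond to $G=0$. Let $\mathcal I_k=\{i:\theta_i=k\}$, $N_k=|\mathcal I_k|$ and $\nu_k^N=N_k/N$. The following assumptions hold throughout.

- **(A1)** $\nu_k^N\to\nu_k>0$ for each $k$. We put $\epsilon_N=\max_k|\nu_k^N-\nu_k|$.
- **(A2)** $\xi_i$ and $\eta_i$ are square integrable, $\eta_i$ is $\mathcal F_T^i$-measurable, and the law of $(\xi_i,W_i,\eta_i)$ depends only on $\theta_i$. In the representation $\eta_i=\eta_i^0+\int_0^T\zeta_i\,dW_i$ with $\eta_i^0=\mathbb E[\eta_i\mid\xi_i]$, the function $s\mapsto\mathbb E|\zeta_i(s)|^2$ is bounded.
- **(A3)** All coefficients are deterministic, bounded, Borel in time and independent of $N$. The matrices $\Phi$ and $\Gamma$ are constant.
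- **(A4)** $Q\ge0$, $\Gamma\ge0$ and $R_k\ge cI$.

An *admissible process* is a solution $(u,X,Y,Z)$ of (1.2) with $u,Z\in L^2_{\mathbb F}$ and with $X,Y$ continuous, adapted and square integrable in the supremum norm. It is *decentralized* if each $u_i$ is $\mathbb F^i$-progressive, as in [13]. Let $V_N^c$ and $V_N^d$ be the infima of $\mathcal J$ over all admissible processes and over the decentralized ones.

**Problem 1.** Find the order of $\mathcal G_N=(V_N^d-V_N^c)/N$.

Thus $\mathcal G_N$ is the infimum of the $\varepsilon$ for which some decentralized strategy is $\varepsilon$-optimal per agent.

**Definition 1.1.** The model is *well posed* if, for all large $N$, system (1.2) has exactly one solution for every $u\in L^2_{\mathbb F}$.

**Remark 1.1.** We do not assume well-posedness, and (1.1) lacks it. Section 5 shows that the slow rates also occur in well posed models.

Section 2 introduces a determinant $\delta_N(s)$, its limit $\delta(s)$, and a solvability and controllability assumption (A5). The zeros of $\delta$ are called conjugate times. Under (A1)–(A5) we prove the following.

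- The loss equals an explicit integral, up to constant factors and $O(1/N)$ (Theorem 4.1). In particular, $\mathcal G_N\le C\int_0^T(1+N\delta_N^2)^{-1}ds$ (Theorem 4.2).
- Let the coefficients be continuous, $D=0$ and $\zeta_i=0$. If $\epsilon_N=O(N^{-1/2})$, one conjugate time that is excited by the noise and seen by the cost forces $\mathcal G_N\ge cN^{-1/2}$. If all conjugate times are simple, $\sqrt N\mathcal G_N$ has an explicit limit (Theorem 4.3).
- For constant coefficients and $K=m=1$, the worst possible order is exactly $N^{-1/(2n)}$. For smooth coefficients and $K=2$ there is no general rate, and convergence can fail (Section 5).

Section 3 splits the state system into deterministic responses to each noise. Section 4 evaluates their cost, Section 5 gives the examples, and Section 6 concludes.

## 2 Aggregated system and conjugate times

This section is deterministic. On an interval $[s,T]$ consider, for $1\le k\le K$,
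$$\left\{\begin{aligned}
\dot{\mathbf x}_k&=A_k\mathbf x_k+B\mathbf v_k+\nu_k\textstyle\sum_l(F\mathbf x_l+G\mathbf y_l),\\
\dot{\mathbf y}_k&=-\big[H_k\mathbf y_k+\widehat B\mathbf v_k+L\mathbf x_k+\nu_kM\textstyle\sum_l\mathbf x_l\big].
\end{aligned}\right.\tag{2.1}$$
The *defect* of a solution is $(\mathbf y_k(T)-\Phi\mathbf x_k(T))_{k\le K}\in\mathbb R^{Km}$. We also use the seminorm given by
$$[\mathbf x]^2=\int_s^T\sum_k\nu_k\Big|\nu_k^{-1}\mathbf x_k-S\sum_l\mathbf x_l\Big|_Q^2dt .$$

**Definition 2.1.** For the solution with $\mathbf x(s)=0$, $\mathbf y(s)=z$ and $\mathbf v=0$, write the defect as $\Delta(s)z$ and write $[\mathbf x]^2=|z|^2_{\mathcal O(s)}$. A *conjugate time* is a zero of $\delta=\det\Delta$ in $[0,T]$.

Note that $\Delta(T)=I$. Under (A3)–(A4), the Riccati equation
$$\dot P_k+P_kA_k+A_k^\top P_k+Q-P_kB\widehat R_k^{-1}B^\top P_k=0,\qquad \widehat R_k=R_k+D^\top P_kD,\qquad P_k(T)=0$$
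has a unique continuous solution $P_k\ge0$ on $[0,T]$; see [12]. Put $\Theta_k=-\widehat R_k^{-1}B^\top P_k$ and $\|h\|_k^2=\int_s^T|h|^2_{\widehat R_k}dt$. If $\dot\chi=A_k\chi+Bv$ and $\chi(s)=a$, differentiating $|\chi|^2_{P_k}$ gives
$$\int_s^T\big(|\chi|_Q^2+|v|^2_{\widehat R_k}\big)dt=|a|^2_{P_k(s)}+\|h\|_k^2,\qquad h=v-\Theta_k\chi .\tag{2.2}$$
Conversely, $(a,h)$ determines $v$ through $\dot\chi=(A_k+B\Theta_k)\chi+Bh$. We write $v=\mathsf v_k[s,a,h]$. This map is linear in $(a,h)$, and
$$\|\mathsf v_k[s,a,h]\|_{L^q}\le C(|a|+\|h\|_{L^q}),\qquad q\in\{2,\infty\}.\tag{2.3}$$

Solve (2.1) with $\mathbf x(s)=\iota_ka$, $\mathbf y(s)=z$ and $\mathbf v=\iota_k\mathsf v_k[s,a,h]$. By variation of constants for $(\chi,\mathbf x,\mathbf y)$, the defect has the form
$$\rho_k(s)a+\int_s^T\beta_k(t)h(t)\,dt+\Delta(s)z\tag{2.4}$$
with bounded matrices $\rho_k,\beta_k$. Set $\mathcal W_k(s)=\int_s^T\beta_k\widehat R_k^{-1}\beta_k^\top dt$. We assume from now on:

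- **(A5)** $\delta(0)\ne0$, and $\Delta(s)\Delta(s)^\top+\mathcal W_k(s)>0$ for all $s$ and $k$.

**Remark 2.1.** The first condition makes the McKean–Vlasov limit of (1.2) uniquely solvable for every control. Indeed, the weighted means $\nu_k\mathbb EX_k$, $\nu_k\mathbb EY_k$ of the representative agents solve (2.1) on $[0,T]$ with given $\mathbf x(0)$ and given defect. Once they are known, each agent's system is triangular.

The second condition matters only at conjugate times. It says that the control of each type can move the defect in the directions missed by $\Delta(s)$. If $G=0$, then $\Delta(s)$ is the transition matrix of $\dot{\mathbf y}_k=-H_k\mathbf y_k$. In that case there is no conjugate time and (A5) is automatic.

An index $N$, as in $\Delta^N$ or $\delta_N$, means that $\nu$ is replaced by $\nu^N$. The matrices $\Delta,\mathcal O,\rho_k,\mathcal W_k$ are Lipschitz in $(s,\nu)$ when the $\nu_k$ stay away from zero. Hence
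$$|\delta_N(0)|\ge c,\qquad \Delta^N(\Delta^N)^\top+\mathcal W_k^N\ge cI\quad\text{on }[0,T].\tag{2.5}$$

The following quantity is the price that one agent of type $k$ pays to remove a defect $r$:
$$|r|^2_{\Sigma_k^N(s)}=\inf\Big\{\|h\|_k^2+\frac1N|z|^2_{\mathcal O^N(s)}\ :\ r+\int_s^T\beta_k^Nh\,dt+\Delta^N(s)z=0\Big\}.\tag{2.6}$$

**Lemma 2.1.** *Let $0<\varepsilon\le1$, and replace $\mathcal O^N$ by $\mathcal O^N+\varepsilon I$ in (2.6). The infimum is then $|r|^2_{\Sigma_k^{N,\varepsilon}}$, where*
$$\Sigma_k^{N,\varepsilon}=\big[\mathcal W_k^N+N\Delta^N(\mathcal O^N+\varepsilon I)^{-1}(\Delta^N)^\top\big]^{-1}.$$
*It is attained at*
$$h(t)=-\widehat R_k(t)^{-1}\beta_k^N(t)^\top\Sigma_k^{N,\varepsilon}(s)\,r,\qquad z=-N(\mathcal O^N+\varepsilon I)^{-1}(\Delta^N)^\top\Sigma_k^{N,\varepsilon}r.\tag{2.7}$$
*As $\varepsilon\downarrow0$, $\Sigma_k^{N,\varepsilon}$ decreases to a matrix $\Sigma_k^N$ satisfying (2.6). With $C$ independent of $\varepsilon$,*
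$$0\le\Sigma_k^N(s)\le\Sigma_k^{N,\varepsilon}(s)\le\frac{C}{1+N\delta_N(s)^2}\,I.\tag{2.8}$$

*Proof.* Since $\mathcal O^N$ is bounded, (2.5) shows that the matrix in brackets is at least $c(I+N\Delta^N(\Delta^N)^\top)$. Since $\Delta^N$ is bounded, its least singular value is at least $c|\delta_N|$. This gives the last inequality in (2.8).

The matrix in brackets is the Gram matrix of the linear constraint, so (2.7) is its least norm solution. Finally, the infima over $\varepsilon$ and over $(h,z)$ commute. ∎

## 3 Responses to the noise of $\mathcal A_j$, $1\le j\le N$

We use two known devices. One is the splitting into type averages and deviations, as in [1]. The other is the representation of an adapted process by a kernel with two time variables, as in [15].

### 3.1 Decomposition of the state system

Regard $u\in L^2_{\mathbb F}$ as a random element of $L^2(0,T;\mathbb R^{Nd})$. Martingale representation gives
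$$u_i(t)=u_i^0(t)+\sum_j\int_0^tv_i^j(t,s)\,dW_j(s),\qquad u^0=\mathbb E[u\mid\mathcal F_0].\tag{3.1}$$
Here $s\mapsto v^j(\cdot,s)$ is progressive and square integrable. It vanishes on $[0,s]$ because $u$ is adapted. Put $a_j=Du_j+\sigma_{\theta_j}$, and consider the noiseless system
$$\dot x_i=A_{\theta_i}x_i+Bv_i+Fx^{(N)}+Gy^{(N)},\qquad \dot y_i=-\big[H_{\theta_i}y_i+\widehat Bv_i+Lx_i+Mx^{(N)}\big].\tag{3.2}$$

The *type sums* $\mathbf x_k=\sum_{i\in\mathcal I_k}x_i$, and likewise $\mathbf y_k,\mathbf v_k$, solve (2.1) with $\nu^N$. The *deviations* $\tilde x_i=x_i-\mathbf x_k/N_k$, $i\in\mathcal I_k$, and likewise $\tilde y_i,\tilde v_i$, solve (3.2) with $F=G=M=0$.

The system of deviations is triangular. It is therefore uniquely solvable for any input and any given $\tilde x_i(s)$ and $\tilde y_i(T)-\Phi\tilde x_i(T)$. Since $\delta_N(0)\neq0$, system (3.2) with input $u^0$ has a unique solution $(X^0,Y^0)$ such that
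$$X_i^0(0)=\xi_i,\qquad Y_i^0(T)=\Phi X_i^0(T)+\eta_i^0 .$$

**Proposition 3.1.** *Fix $u\in L^2_{\mathbb F}$. The formula $z_j=(\sum_{i\in\mathcal I_l}Z_{ij})_{l\le K}$ gives a bijection from the solutions of (1.2) onto the families $z_1,\dots,z_N\in L^2_{\mathbb F}$ with the following property.*

**(R)** *For $k=\theta_j$ and a.e. $(s,\omega)$, the solution of (2.1) with $\nu^N$, started at time $s$ from $(\iota_ka_j(s),z_j(s))$ and driven by the type sums of $v^j(\cdot,s)$, has defect $\iota_k\zeta_j(s)$.*

*Moreover,*
$$(X,Y)(t)=(X^0,Y^0)(t)+\sum_j\int_0^t(x^j,y^j)(t,s)\,dW_j(s),\tag{3.3}$$
*where $(x^j,y^j)(\cdot,s)$ solves (3.2) with input $v^j(\cdot,s)$ from $x_i^j(s,s)=\mathbf 1_{i=j}a_j(s)$ and $y_i^j(s,s)=Z_{ij}(s)$. If $\delta_N$ has no zero on $[0,T]$, then (1.2) has exactly one solution.*

*Proof.* Take any $Z\in L^2_{\mathbb F}$ and any square integrable $\mathcal F_0$-measurable $Y(0)$, and solve both equations of (1.2) forward in time. Variation of constants, (3.1) and the stochastic Fubini theorem give (3.3), with the first term started from $(\xi,Y(0))$.

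By uniqueness in the martingale representation, the terminal condition holds exactly when the first term satisfies $Y_i^0(T)=\Phi X_i^0(T)+\eta_i^0$ and
$$y_i^j(T,s)-\Phi x_i^j(T,s)=\mathbf 1_{i=j}\zeta_j(s)\quad\text{a.e.}$$
The first requirement determines $Y(0)$. The type sums of the second requirement are (R). Its deviations determine the deviations of $(Z_{ij}(s))_i$ as bounded linear functions of $(a_j(s),\zeta_j(s),v^j(\cdot,s))$.

Finally, $z_j(s)$ enters (R) through $\Delta^N(s)z_j(s)$. If $\delta_N$ has no zero, then $(\Delta^N)^{-1}$ is bounded and (R) has exactly one solution in $L^2_{\mathbb F}$. ∎

### 3.2 Decentralized strategies

For any $u$ and $k=\theta_j$, put
$$r_j(s)=\rho_k^N(s)a_j(s)-\iota_k\zeta_j(s).\tag{3.4}$$
If $u$ is decentralized, then $v_i^j=0$ for $i\ne j$. Define $h_j$ by $v_j^j(\cdot,s)=\mathsf v_k[s,a_j(s),h_j(\cdot,s)]$, so that
$$u_j(t)=u_j^0(t)+\int_0^t\mathsf v_k[s,a_j(s),h_j(\cdot,s)](t)\,dW_j(s).\tag{3.5}$$
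By (2.4), condition (R) becomes
$$r_j(s)+\int_s^T\beta_k^N(t)h_j(t,s)\,dt+\Delta^N(s)z_j(s)=0.\tag{3.6}$$
Every decentralized admissible process therefore satisfies
$$g_j(s):=\|h_j(\cdot,s)\|_k^2+\frac1N|z_j(s)|^2_{\mathcal O^N(s)}\ \ge\ |r_j(s)|^2_{\Sigma_k^N(s)}.\tag{3.7}$$

We shall construct controls by prescribing $u^0$ and making $v^j(t,s)$ a bounded linear function of $(a_j(s),\zeta_j(s))$. Then (3.1) is a linear stochastic Volterra equation for $u$ with bounded kernels. It has a unique solution in $L^2_{\mathbb F}$, by contraction in an exponentially weighted norm. If the equation has the form (3.5) and $u_j^0$ is $\mathcal F_0^j$-measurable, the solution is decentralized.

**Definition 3.1.** A decentralized strategy is a *frozen-field strategy* if $h_j=0$ for all $j$.

**Remark 3.1.** Let $\widehat X_j$ solve the forward equation of (1.2) with $X^{(N)},Y^{(N)}$ replaced by deterministic functions. Let $u_j=\Theta_k\widehat X_j+\varphi_j$, where $\varphi_j(\cdot)$ is $\mathcal F_0^j$-measurable. The kernel of $\widehat X_j$ solves $\dot\chi=(A_k+B\Theta_k)\chi$, so $h_j=0$. The auxiliary problem of [13] produces strategies of this form.

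## 4 Asymptotic $\varepsilon$-optimality

### 4.1 Representation of the social cost

**Lemma 4.1.** *Every admissible process satisfies*
$$2\mathcal J=\mathcal C(u^0)+\sum_j\mathbb E\int_0^T\mathcal E_j(s)\,ds,$$
*where*
$$\mathcal C(u^0)=\sum_i\mathbb E\Big\{\int_0^T\Big(|X_i^0-SX^{0,(N)}|_Q^2+|u_i^0|^2_{R_{\theta_i}}+|Du_i^0+\sigma_{\theta_i}|^2_{P_{\theta_i}}\Big)dt+|Y_i^0(0)|_\Gamma^2\Big\},$$
$$\mathcal E_j(s)=\int_s^T\sum_i\Big(|x_i^j-Sx^{j,(N)}|_Q^2+|v_i^j|^2_{\widehat R_{\theta_i}}\Big)(t,s)\,dt-|a_j(s)|^2_{P_{\theta_j}(s)} .$$

*Proof.* Insert (3.1) and (3.3) into $2\mathcal J$ and use the Itô isometry. The same isometry gives
$$0=\mathbb E|Du_i^0(t)+\sigma_{\theta_i}(t)|^2_{P_{\theta_i}}+\sum_j\mathbb E\int_0^t|D(t)v_i^j(t,s)|^2_{P_{\theta_i}(t)}ds-\mathbb E|a_i(t)|^2_{P_{\theta_i}}.$$
Integrate this identity in $t$, sum over $i$, and add it to $2\mathcal J$. ∎

Let $\mathcal C_{\min}$ be the minimum of $\mathcal C$ over all $\mathcal F_0$-measurable $u^0$, and put $\|u^0\|^2=\sum_i\mathbb E\int_0^T|u_i^0|^2dt$.

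**Lemma 4.2.** *We have $\mathcal C_{\min}\le CN$. There is $u^{*0}$, with $u_i^{*0}$ being $\mathcal F_0^i$-measurable and $\mathbb E\|u_i^{*0}\|_{L^\infty}^2\le C$, such that*
$$\mathcal C(u^{*0})\le\mathcal C_{\min}+C,\qquad \mathcal C(u^0)\ge\mathcal C_{\min}+c\|u^0-u^{*0}\|^2-C\quad\text{for all }u^0 .$$

*Proof.* Put $b_i=(\xi_i,\eta_i^0)$, and denote type averages by a superscript $(k)$. Splitting each sum of squares, we write $\mathcal C(u^0)$ as the expectation of
$$\sum_i\psi_{\theta_i}(\tilde u_i^0,\tilde b_i)+N\psi^N\big((u^{0,(k)})_k,(b^{(k)})_k\big).$$
Here $\psi_k$ is the deterministic cost of one deviation, with control weight $\widehat R_k$, and $\psi^N$ is the cost per agent of the averages.

In both problems, a control $w$ and a datum $b$ produce a state bounded by $C(\|w\|_{L^1}+|b|)$. For $\psi^N$ this uses $|\delta_N(0)|\ge c$. Each functional thus has the form
$$\int_0^T\big(|w|_{\mathsf R}^2+2\langle w,\mathsf q\rangle\big)dt+\|\mathcal Lw+\mathcal L'b\|^2+\text{const}.$$
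Here $cI\le\mathsf R\le CI$, the function $\mathsf q$ and the constant are bounded, and $\mathsf q=0$ for $\psi_k$. The operators $\mathcal L,\mathcal L'$ take values in a Hilbert space and are bounded uniformly in $N$, with $\mathcal L$ bounded on $L^1$. Consequently $\mathcal C_{\min}\le\mathcal C(0)\le CN$, and the quadratic part of $\mathcal C$ lies between $c\|u^0\|^2$ and $C\|u^0\|^2$.

The minimizer $w$ satisfies $\|w\|_{L^2}\le C(1+|b|)$ and $\mathsf Rw=-\mathsf q-\mathcal L^*(\mathcal Lw+\mathcal L'b)$. Since $\mathcal L^*$ maps into $L^\infty$, $w$ is an $L^\infty$-valued affine function of $b$ with uniformly bounded coefficients. For $\psi_k$ it is linear, so the minimizers associated with the $\tilde b_i$ sum to zero within each type. The minimizer of $\mathcal C$ is therefore
$$\hat u_i=\mathcal T_k(b_i-b^{(k)})+\mathcal T_k^N(b^{(1)},\dots,b^{(K)}),\qquad i\in\mathcal I_k,$$
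with uniformly bounded linear maps $\mathcal T_k$ and affine maps $\mathcal T_k^N$.

Define $u_i^{*0}$ by replacing each $b^{(l)}$ with its mean. Each $b^{(l)}$ has variance at most $C/N$, so $\|u^{*0}-\hat u\|^2\le C$. Both inequalities now follow from $\mathcal C(u^0)-\mathcal C_{\min}\asymp\|u^0-\hat u\|^2$. ∎

### 4.2 Centralized optimum

Conjugate times cost the central planner only a bounded total amount.

**Lemma 4.3.** $|2V_N^c-\mathcal C_{\min}|\le C$.

*Proof.* For $k=\theta_j$, set
$$p_j=\big[\mathcal W_k^N+\Delta^N(\Delta^N)^\top\big]^{-1}r_j,\qquad h_j(t,s)=-\widehat R_k(t)^{-1}\beta_k^N(t)^\top p_j(s),\qquad z_j=-(\Delta^N)^\top p_j .$$
Then (3.6) holds. By (2.5), $\|h_j(\cdot,s)\|_{L^\infty}+|z_j(s)|\le C\varrho_j(s)$, where $\varrho_j=|a_j|+|\zeta_j|$. Take $u^0=u^{*0}$ and share the correction within the type:
$$v_i^j(\cdot,s)=\mathbf 1_{i=j}\,\mathsf v_k[s,a_j(s),0]+\frac{\mathbf 1_{i\in\mathcal I_k}}{N_k}\,\mathsf v_k[s,0,h_j(\cdot,s)].$$
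The type sums are $\iota_k\mathsf v_k[s,a_j,h_j]$, so (R) holds. Since $\sum_i|v_i^j(t,s)|^2\le C\varrho_j(s)^2$, Gronwall's inequality in (3.1) gives $\sum_j\mathbb E\int_0^T\varrho_j^2ds\le CN$.

Let $\dot\chi=(A_k+B\Theta_k)\chi$ and $\chi(s)=a_j(s)$. The deviations of $x^j$ are $(\mathbf 1_{i=j}-1/N_k)\chi$ on $\mathcal I_k$ and zero elsewhere. Its type sums are bounded by $C\varrho_j$. Hence, for every $i$,
$$|x_i^j-Sx^{j,(N)}-\mathbf 1_{i=j}\chi|+|v_i^j-\mathbf 1_{i=j}\Theta_k\chi|\le C\varrho_j/N .$$
By (2.2), $\mathcal E_j\le C\varrho_j^2/N$. Lemmas 4.1 and 4.2 give $2V_N^c\le\mathcal C_{\min}+C\le CN$.

For the lower bound we may now assume $\mathcal J\le CN$. By (A4),
$$\sum_j\mathbb E\int_0^T|a_j|^2ds\le CN.\tag{4.1}$$
In the integral defining $\mathcal E_j$, keep only the deviations of type $k=\theta_j$, and apply (2.2) to each of them. They start from $(\mathbf 1_{i=j}-1/N_k)a_j$, so they cost at least $(1-1/N_k)|a_j|^2_{P_k}$ in total. Thus $\mathcal E_j\ge-C|a_j|^2/N$, and $2\mathcal J\ge\mathcal C_{\min}-C$. ∎

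### 4.3 Least decentralized loss

**Lemma 4.4.** *For every decentralized admissible process and every $\lambda\in(0,1]$,*
$$|\mathcal E_j-g_j|\le C(\lambda+N^{-1/2})g_j+\frac{C|a_j|^2}{\lambda N}.$$

*Proof.* Fix $s$ and $k=\theta_j$. Let $\dot\chi=A_k\chi+Bv_j^j$ with $\chi(s)=a_j$, and let $\mathbf x$ be the type sums of $x^j$. The deviations are again $(\mathbf 1_{i=j}-1/N_k)\chi$ on $\mathcal I_k$ and zero elsewhere. By (2.2),
$$\mathcal E_j=\|h_j\|_k^2-\frac1{N_k}\int_s^T|\chi|_Q^2dt+\frac1N[\mathbf x]^2,$$
where the seminorm is taken with $\nu^N$. By linearity, both $\|\chi\|_{L^\infty}$ and $\big|[\mathbf x]-|z_j|_{\mathcal O^N}\big|$ are at most $C(|a_j|+\|h_j\|_k)$. Also $\|h_j\|_k\le\sqrt{g_j}$ and $|z_j|_{\mathcal O^N}\le\sqrt{Ng_j}$. Therefore
$$|\mathcal E_j-g_j|\le\frac CN\big(|a_j|+\sqrt{g_j}\big)^2+\frac C{\sqrt N}\big(|a_j|+\sqrt{g_j}\big)\sqrt{g_j}.$$
Young's inequality completes the proof. ∎

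Let $u^*$ solve (3.5) with $u^0=u^{*0}$ and $h_j=0$. It is only a reference strategy, and (1.2) need not be solvable for it. Let $r_j^*$ be given by (3.4) for $u^*$. Gronwall's inequality and (A2) give $\mathbb E|u_j^*(s)|^2+\mathbb E|r_j^*(s)|^2\le C$ for a.e. $s$. Define
$$\Lambda_N=\frac1{2N}\sum_j\mathbb E\int_0^T|r_j^*(s)|^2_{\Sigma_{\theta_j}^N(s)}\,ds .$$
By (2.8),
$$\Lambda_N\le C\int_0^T\frac{ds}{1+N\delta_N(s)^2}\le C.\tag{4.2}$$
If $D=0$, then $r_j=r_j^*=\rho_k^N\sigma_k-\iota_k\zeta_j$ for every strategy.

**Theorem 4.1.** *Under (A1)–(A5),*
$$c\Lambda_N-\frac CN\le\mathcal G_N\le C\Lambda_N+\frac CN .$$
*If $D=0$, then $|\mathcal G_N-\Lambda_N|\le C\big(\sqrt{\Lambda_N/N}+1/N\big)$.*

*Proof.* Consider a decentralized admissible process satisfying (4.1), and put $\mathsf g=\sum_j\mathbb E\int_0^Tg_j\,ds$. Lemmas 4.1, 4.3 and 4.4 give
$$\Big|2(\mathcal J-V_N^c)-\big(\mathcal C(u^0)-\mathcal C_{\min}\big)-\mathsf g\Big|\le C(\lambda+N^{-1/2})\,\mathsf g+\frac C\lambda .\tag{4.3}$$
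Write $w_j(t)=\mathbb E|u_j(t)-u_j^*(t)|^2$. Subtracting the equations (3.5) for $u$ and $u^*$ gives
$$w_j(t)\le\mathbb E|u_j^0(t)-u_j^{*0}(t)|^2+C\int_0^tw_j\,ds+2\int_0^t\mathbb E\big|\mathsf v_k[s,0,h_j(\cdot,s)](t)\big|^2ds.\tag{4.4}$$
This inequality does not require (4.1).

*Step I: upper bound.* Fix $\varepsilon\in(0,1]$ and abbreviate $\Sigma^\varepsilon=\Sigma_k^{N,\varepsilon}$. Take $u^0=u^{*0}$, and define $(h_j,z_j)$ by (2.7) with $r=r_j(s)$. For fixed $N$ and $\varepsilon$ the coefficients in (2.7) are bounded. Hence (3.5) defines a decentralized control, $z_j\in L^2_{\mathbb F}$, and (3.6) holds. Proposition 3.1 gives an admissible process.

Since $\Sigma^\varepsilon\le CI$,
$$g_j+\|h_j\|^2_{L^\infty}\le C|r_j|^2_{\Sigma^\varepsilon}\le C|r_j^*|^2_{\Sigma^\varepsilon}+C|u_j-u_j^*|^2 .$$
By (2.3), (4.4) and Gronwall's inequality,
$$w_j(t)\le C\,\mathbb E\int_0^T|r_j^*|^2_{\Sigma^\varepsilon}ds\le C.$$
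Thus (4.1) holds and $\mathsf g\le C\sum_j\mathbb E\int_0^T|r_j^*|^2_{\Sigma^\varepsilon}ds$, with constants independent of $\varepsilon$. If $D=0$, the last bound holds with constant $1$, by Lemma 2.1. Apply (4.3) with $\lambda=1$, use Lemma 4.2, and let $\varepsilon\downarrow0$. We obtain $\mathcal G_N\le C\Lambda_N+C/N$.

*Step II: lower bound.* By Step I it suffices to consider decentralized processes with $\mathcal J\le CN$. They satisfy (4.1). From (4.4), (2.3) and Gronwall's inequality,
$$\sum_j\int_0^Tw_j\,dt\le C\|u^0-u^{*0}\|^2+C\mathsf g .$$
By (3.7) and (2.8), $|r_j^*|^2_{\Sigma_k^N}\le2g_j+C|u_j-u_j^*|^2$. Hence
$$N\Lambda_N\le C\|u^0-u^{*0}\|^2+C\mathsf g.$$
Now (4.3) with a small fixed $\lambda$ and Lemma 4.2 give
$$2(\mathcal J-V_N^c)\ge c\|u^0-u^{*0}\|^2+\tfrac12\mathsf g-C\ge cN\Lambda_N-C.\tag{4.5}$$

*Step III: the case $D=0$.* By (3.7), $\mathsf g\ge2N\Lambda_N$ for every decentralized admissible process. The processes of Step I approach this value as $\varepsilon\downarrow0$. Therefore (4.3) gives
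$$|\mathcal G_N-\Lambda_N|\le C(\lambda+N^{-1/2})\Lambda_N+\frac C{\lambda N}.$$
When the factor multiplying $\Lambda_N$ exceeds $1$, the lower estimate follows simply from $\mathcal G_N\ge0$. Choose $\lambda=(1+N\Lambda_N)^{-1/2}$ and use $\Lambda_N\le C$. ∎

### 4.4 Rates

**Theorem 4.2.** *Under (A1)–(A5),*
$$\mathcal G_N\le C\int_0^T\frac{ds}{1+N\delta_N(s)^2}.$$
*In particular:*

1. *If there is no conjugate time, for instance if $G=0$, then $\mathcal G_N\le C/N$.*
2. *If the conjugate times form a Lebesgue null set, then $\mathcal G_N\to0$.*
3. *If the coefficients are constant and the zeros of $\delta$ in $[0,T]$ have multiplicity at most $p$, where $p\ge1$, then $\mathcal G_N\le CN^{-1/(2p)}$. For $K=m=1$ one can take $p=n$.*

*Proof.* The integral is at least $c/N$, so the bound follows from Theorem 4.1 and (4.2). Items 1 and 2 follow from the uniform convergence $\delta_N\to\delta$ and dominated convergence.

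For item 3, the functions $\delta_N$ are entire and converge locally uniformly to $\delta$, with $\delta(T)=1$. Let $s_0$ be a zero of multiplicity $q\le p$, and take a small closed disc around it containing no other zero. By Hurwitz's theorem, $\delta_N$ has exactly $q$ zeros $s_1^N,\dots,s_q^N$ in the disc, and they tend to $s_0$.

The quotient $\delta_N(s)/\prod_l(s-s_l^N)$ converges uniformly on the boundary, hence in the disc, to a function without zeros. For real $s$ in the disc we get
$$|\delta_N(s)|\ge c\min_l|s-\operatorname{Re}s_l^N|^q.$$
This part of the integral is $O(N^{-1/(2q)})$. Outside finitely many such discs the integrand is $O(1/N)$.

If $K=m=1$, then $\delta(s)=(-\Phi,1)e^{\mathbb A(T-s)}(0,1)^\top$ for a matrix $\mathbb A$ of size $n+1$. By Cayley–Hamilton, $\delta$ is a nonzero solution of a homogeneous linear differential equation of order $n+1$. Its zeros therefore have multiplicity at most $n$. ∎

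**Remark 4.1.** No term $\epsilon_N$ appears because our strategies use the exact proportions $\nu^N$. The strategy of [13] uses only their limit.

**Theorem 4.3.** *Assume (A1)–(A5), continuous coefficients, $D=0$ and $\zeta_i=0$.*

1. *Let $\epsilon_N=O(N^{-1/2})$. Suppose that at some conjugate time $s_0$ the form $\mathcal O(s_0)$ is positive definite on $\ker\Delta(s_0)$, and $\rho_k(s_0)\sigma_k(s_0)\notin\operatorname{ran}\Delta(s_0)$ for some $k$. Then $\mathcal G_N\ge cN^{-1/2}$.*

2. *Suppose that $\dot\delta(s_0)\ne0$ at every conjugate time $s_0$. Let $w$ span $\ker\Delta(s_0)$ and let $\ell$ span $\ker\Delta(s_0)^\top$. Then, with no condition on the rate of $\epsilon_N$,*
$$\lim_{N\to\infty}\sqrt N\,\mathcal G_N=\kappa:=\frac\pi2\sum_{s_0}\sum_{k=1}^K\nu_k\,\frac{\langle\ell,\rho_k\sigma_k\rangle^2\,|w|_{\mathcal O}}{|\langle\ell,\dot\Delta w\rangle|\;|\ell|_{\mathcal W_k}}\bigg|_{s=s_0}.$$

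*Proof.* In this case
$$\Lambda_N=\frac12\sum_k\nu_k^N\int_0^T|\rho_k^N\sigma_k|^2_{\Sigma_k^N}\,ds.\tag{4.6}$$
All conjugate times lie in $(0,T)$. By Theorem 4.1 it is enough to prove both claims for $\Lambda_N$.

(1) Choose $\ell\in\ker\Delta(s_0)^\top$ with $\langle\ell,\rho_k(s_0)\sigma_k(s_0)\rangle\ne0$. Let $|s-s_0|\le N^{-1/2}$. Then $|\Delta^N(s)^\top\ell|\le CN^{-1/2}$, and $(\Delta^N)^\top\Delta^N+\mathcal O^N\ge cI$ at $s$.

Let $(h,z)$ satisfy the constraint in (2.6) for $r=\rho_k^N(s)\sigma_k(s)$, with objective value $g\le1$. The constraint gives $|\Delta^Nz|\le C$, so
$$|z|\le C\big(|\Delta^Nz|+|z|_{\mathcal O^N}\big)\le C\big(1+\sqrt{Ng}\big).$$
Pairing the constraint with $\ell$ yields
$$c\le C\sqrt g+CN^{-1/2}|z|\le C\sqrt g+CN^{-1/2}.$$
Thus the $k$th integrand in (4.6) is bounded below by a positive constant on an interval of length $2N^{-1/2}$.

(2) Continuity of the coefficients gives $\Delta^N\to\Delta$ in $C^1$. There are finitely many conjugate times. Outside fixed neighbourhoods of them, (4.6) contributes $O(1/N)$.

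At $s_0$, Jacobi's formula $\dot\delta=\operatorname{tr}(\operatorname{adj}\Delta\cdot\dot\Delta)$ shows that $\operatorname{adj}\Delta\ne0$. Hence both kernels are lines, $\operatorname{adj}\Delta=c_0w\ell^\top$ for some $c_0\neq0$, and $\dot\delta=c_0\gamma$ with $\gamma=\langle\ell,\dot\Delta w\rangle\ne0$. Also $|\ell|_{\mathcal W_k}>0$ by (A5).

Near $s_0$, the function $\delta_N$ has a single zero $s_N\to s_0$, and $|\delta_N(s)|\ge c|s-s_N|$. Put $s=s_N+\tau/\sqrt N$ with $\tau\ne0$. Then
$$\frac{\Delta^N(s)^{-1}}{\sqrt N}=\frac{\operatorname{adj}\Delta^N(s)}{\sqrt N\,\delta_N(s)}\longrightarrow\frac{w\ell^\top}{\gamma\tau}.$$
Where $\Delta^N$ is invertible, Lemma 2.1 gives
$$\Sigma_k^N=(I+U\mathcal W_k^N)^{-1}U,\qquad U=N^{-1}(\Delta^N)^{-\top}\mathcal O^N(\Delta^N)^{-1}.$$
This expression is continuous in the positive semidefinite pair $(U,\mathcal W_k^N)$. Since $U\to|w|_{\mathcal O}^2\,\ell\ell^\top/(\gamma\tau)^2$,
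$$\Sigma_k^N(s)\longrightarrow\frac{|w|_{\mathcal O}^2\;\ell\ell^\top}{\gamma^2\tau^2+|w|_{\mathcal O}^2\,|\ell|_{\mathcal W_k}^2}.$$
By (2.8), $\Sigma_k^N(s)\le C(1+\tau^2)^{-1}I$. Dominated convergence and integration over $\tau\in\mathbb R$ give $\kappa$. ∎

## 5 Examples attaining the rates

All examples have $T=2$ and $m=d=1$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. We take
$$dX_i=\big[A_{\theta_i}X_i+e_nu_i+G(t)Y^{(N)}\big]dt+e_n\,dW_i,\qquad X_i(0)=0,\qquad Y_i(t)=\mathbb E[\Phi X_i(2)\mid\mathcal F_t].\tag{5.1}$$
The matrices $A_k$ are constant with $A_ke_n=0$, and $\phi:=\Phi e_n\ne0$. The weights are $Q=I$, $S=0$, $R_k=1$ and any $\Gamma\ge0$. Put
$$\mu_k(t,s)=\int_s^te^{A_k(t-t')}G(t')\,dt',\qquad \omega_N(s)=\sum_k\nu_k^N\int_s^2|\mu_k(t,s)|^2dt .$$

**Lemma 5.1.** *For (5.1), $\delta_N(s)=1-\sum_k\nu_k^N\Phi\mu_k(2,s)$. If $\delta(0)\ne0$, then (A5) holds and*
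$$\Lambda_N=\frac12\int_0^2\frac{\phi^2\omega_N(s)\operatorname{sech}^2(2-s)}{\phi^2\omega_N(s)\tanh(2-s)+N\delta_N(s)^2}\,ds.\tag{5.2}$$
*In that case, an admissible process with a frozen-field strategy satisfies*
$$\delta_N(s)\bar z_j(s)=\phi\operatorname{sech}(2-s),\qquad g_j=\omega_N\bar z_j^2/N,\tag{5.3}$$
*where $\bar z_j$ is the sum of the entries of $z_j$.*

*Proof.* The solution in Definition 2.1 is $\mathbf y\equiv z$, $\mathbf x_k(t)=\nu_k^N\mu_k(t,s)\bar z$. Hence
$$\Delta^N=I-\mathbf c\mathbf 1^\top,\qquad \mathbf c_k=\nu_k^N\Phi\mu_k(2,s),\qquad |z|^2_{\mathcal O^N}=\omega_N\bar z^2,$$
where $\mathbf 1=(1,\dots,1)^\top$. This gives $\delta_N$.

A trajectory of $\dot\chi=A_k\chi+e_nv$ started in $\mathbb Re_n$ stays there. Comparing (2.2) with the scalar problem gives $\langle P_k(t)e_n,e_n\rangle=\tanh(2-t)=-\Theta_k(t)e_n$. For $a=e_n$ we obtain
$$\chi(2)=\chi_*e_n,\qquad \chi_*=\operatorname{sech}(2-s)+\int_s^2\operatorname{sech}(2-t)h(t)\,dt .$$
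The defect (2.4) is $z-\mathbf c\bar z-\iota_k\phi\chi_*$, so $\mathcal W_k=\phi^2\tanh(2-s)\iota_k\iota_k^\top$. At a conjugate time we have $s<2$ and $\ker\Delta^\top=\mathbb R\mathbf 1$. This proves (A5).

Summing the entries of a vanishing defect gives $\delta_N\bar z=\phi\chi_*$. Conversely, if a number $\bar z$ solves this scalar equation, then $z=\mathbf c\bar z+\iota_k\phi\chi_*$ has entry sum $\bar z$ and zero defect. Minimizing $\int_s^2h^2dt+\omega_N\bar z^2/N$ under the scalar constraint gives the integrand of (5.2). Its denominator is positive, because $\delta_N(s)=0$ implies $s<2$ and $\omega_N(s)>0$. Setting $h=0$ gives (5.3). ∎

When $K=2$ we take $N_1=\lfloor N/2\rfloor+1$. Then $\epsilon_N\le1/N$, and $\alpha_N:=\nu_1^N-\nu_2^N$ equals $1/N$ or $2/N$.

**Theorem 5.1.** *There are models of the form (5.1), satisfying (A1)–(A5), with the following properties.*

**(a)** *For every $n\ge1$, there is a model with one type and constant coefficients for which*
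$$\mathcal G_N\sim\frac{\pi}{n\sin(\frac\pi{2n})\sinh2}\left(\frac{(n!)^2\tanh1}{N}\sum_{l=1}^n\frac1{(l!)^2(2l+1)}\right)^{1/(2n)}.$$
*In this model (1.2) has no solution for any frozen-field strategy.*

**(b)** *For every even $n\ge2$, there is a well posed model with two types and constant coefficients for which $\mathcal G_N\asymp N^{-1/(2n)}$. Every frozen-field strategy has $(\mathcal J-V_N^c)/N\ge cN^{1-1/n}$.*

**(c)** *Let $f$ be Lipschitz on $[0,2]$, with $\min f=0$, $f(0)>0$ and $f(2)=1$. There is a well posed model with $K=n=2$, $G=\dot fe_1$ and all other coefficients constant, for which*
$$\mathcal G_N\asymp\int_0^2\frac{ds}{1+Nf(s)^2}.$$

*Proof.* In each case we estimate $\Lambda_N$ and find that $N\Lambda_N\to\infty$. Theorem 4.1 then gives $\mathcal G_N\sim\Lambda_N$.

(a) Let $Ae_l=e_{l+1}$ for $l<n$, $Ae_n=0$, $G=e_1$ and $\Phi e_l=(-1)^{l+1}n!/(n-l)!$. For $n=1$ this is (1.1). We have
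$$\mu(t,s)=\sum_{l=1}^n\frac{(t-s)^l}{l!}e_l,\qquad \delta_N(s)=\sum_{l=0}^n\binom nl(s-2)^l=(s-1)^n .$$
The function $\omega=\omega_N$ does not depend on $N$, and $\omega(1)$ is the sum in the statement. In (5.2) substitute
$$s=1+\tau\big(\phi^2\omega(1)\tanh(1)/N\big)^{1/(2n)},\qquad \phi^2=(n!)^2.$$
By (2.8) the integrand is at most $C/(1+\tau^{2n})$. It converges to $2/[(1+\tau^{2n})\sinh2]$. The asymptotic formula follows from
$$\int_{\mathbb R}\frac{d\tau}{1+\tau^{2n}}=\frac{\pi}{n\sin(\frac{\pi}{2n})}.$$
For a frozen-field strategy, (5.3) would force $\bar z_j=\phi\operatorname{sech}(2-s)/(s-1)^n$, which is not square integrable.

(b) Keep $G$ and $\Phi$. Let $A_1,A_2$ agree with $A$, except that $A_1e_{n-1}=2e_n$ and $A_2e_{n-1}=0$. This multiplies the last entry of $\mu$ by $2$ for type 1 and by $0$ for type 2. Since $n$ is even,
$$\delta_N(s)=(s-1)^n+\alpha_N(2-s)^n>0\quad\text{on }[0,2].$$
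The model is well posed by Proposition 3.1, and $\delta(s)=(s-1)^n$. The bound $\delta_N\ge\delta$ and (4.2) give $\Lambda_N\le CN^{-1/(2n)}$. For $|s-1|\le N^{-1/(2n)}$ we have $N\delta_N^2\le C$ and $\omega_N\ge c$, so (5.2) gives the matching lower bound.

For $|s-1|\le N^{-1/n}$ we have $\delta_N\le C/N$. By (5.3), a frozen-field strategy has $g_j\ge cN$ there, so $\mathsf g\ge cN^{2-1/n}$. Condition (4.1) is automatic because $D=0$. The first inequality in (4.5) gives the claim.

(c) Let $A_1e_1=e_2$, $A_2e_1=-e_2$, $A_ke_2=0$ and $\Phi=(1,-1)$. Then
$$\mu_k(t,s)=(f(t)-f(s))\,e_1\pm e_2\int_s^t(f(t')-f(s))\,dt',$$
with the upper sign for $k=1$. Therefore
$$\delta_N(s)=\big(1-\alpha_N(2-s)\big)f(s)+\alpha_N\int_s^2f\,dt .$$
This is positive on $[0,2]$ for $N\ge5$, so the model is well posed. Also $\delta=f$ and $|\delta_N-f|\le C/N$. Hence $1+N\delta_N^2\asymp1+Nf^2$, and (4.2) gives the upper bound.

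Where $f(s)\le\frac12$, we have $\omega_N(s)\ge\int_s^2(f(t)-f(s))^2dt\ge c$, since $f$ is Lipschitz and $f(2)=1$. By (5.2),
$$\Lambda_N\ge c\int_{\{f\le1/2\}}\frac{ds}{1+Nf^2}.$$
This integral is at least $cN^{-1/2}$, because $f$ is Lipschitz and has a zero. The omitted set contributes only $O(1/N)$. ∎

**Corollary 5.1.** *Among well posed models with $K=n=2$ and $m=d=1$ that satisfy (A1)–(A5) and $\epsilon_N\le1/N$:*

1. *For each real $p\ge1$, some model has $\mathcal G_N\asymp N^{-1/(2p)}$.*
2. *For each positive sequence $\vartheta_N\to0$, some model with $C^\infty$ coefficients has $\mathcal G_N\to0$ and $\mathcal G_N/\vartheta_N\to\infty$.*
3. *Some model with $C^\infty$ coefficients has $\liminf\mathcal G_N>0$.*

*Proof.* Apply Theorem 5.1(c). For item 1 take $f=|s-1|^p$. For item 3 take a smooth $f$ that vanishes on an interval.

For item 2, choose $t_N\downarrow0$ with $t_N<1$ and $t_N/\vartheta_N\to\infty$. Let $f_N\ge0$ be smooth and vanish exactly on $[1-t_N,1+t_N]$, with $\|f_N\|_{C^N}\le2^{-N}$. Let $f$ be $\sum_Nf_N$, normalized so that $f(2)=1$. Then $f$ is smooth and vanishes only at $1$, so $\mathcal G_N\to0$. On $[1-t_N,1+t_N]$ we have $f\le C2^{-N}$, so $\mathcal G_N\ge ct_N$. ∎

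## 6 Conclusion

Under (A1)–(A4), the order $N^{-1/2}$ of [13] can be improved to $1/N$ for the dynamics considered there. Once the average backward state enters the forward drift, neither order is valid in general. Under (A5), the order $N^{-1/2}$ is exact in the setting of Theorem 4.3(2) whenever $\kappa>0$. For identical agents with constant coefficients and a scalar backward state, the sharp general order is $N^{-1/(2n)}$. Convexity and unique solvability of both the finite and the limiting systems do not by themselves imply asymptotic social optimality.

The lower bounds concern the information structure of [13], in which $u_i$ is adapted to $(\xi_i,W_i)$. They do not cover feedback on the actual coupled states. We also leave open the worst exponent for constant coefficients when $Km>1$, and the limit in Theorem 4.3 when $D\ne0$.
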